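# Separation Results for Correlated Equilibria in Extensive-Form Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that coordinates only before the play can use a correlation device in three ways, giving normal-form, extensive-form, and agent-form correlated equilibria. Celli and Gatti (2018) left open whether these have different outcome spaces in adversarial team games. We show that they do, and we determine how large the difference can be. We consider exact equilibria in which the adversary is independent of the device. Our constructions use explicit trees with perfect recall, two teammates, and no chance moves.

First, any three nested compact semialgebraic sets arise, up to an affine embedding, as the non-optimal outcomes of one game. Second, the normal-form outcome space can have doubly exponentially many connected components, while the other two have at most singly exponentially many. Third, recognizing an equilibrium outcome is NEXP-complete for the normal-form concept and ∃ℝ-complete for the other two. The same holds for deciding whether some equilibrium has utility at most a given threshold. Finally, deciding whether the normal-form and extensive-form outcome spaces of a game differ is NEXP$^{\mathrm{NP}}$-complete.

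## Introduction

In an adversarial team game, players with a common utility function face a single opponent (von Stengel and Koller 1997). Celli and Gatti (2018) introduced the extensive-form version. In their model of preplay coordination, a device draws a joint plan and privately recommends to each teammate her part. They proved that finding the best equilibrium of this kind, the TMECor, is hard, and that one always exists with linear support. Later work has produced much faster algorithms for it (Farina et al. 2020; Carminati et al. 2026).

Much less is known about the other equilibria that a device can sustain. These depend on how recommendations are disclosed. A teammate may see her whole plan at once, or one action at a time, or each action may go to a separate agent. In their first footnote, Celli and Gatti leave open whether the three resulting outcome spaces differ. Since the three concepts have the same optimum, one might expect the distinction to be minor.

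**Original contributions.** A game with six leaves answers the question as posed. Our main results measure the difference. We show that the three spaces can be prescribed almost freely, subject to their inclusions (Theorem 2). We then prove the following separations (Theorems 5 and 6).

| | Normal-form | Extensive-form and agent-form |
|---|---|---|
| Best equilibrium, threshold version (known) | NP-complete | NP-complete |
| Worst equilibrium, threshold version | **NEXP-complete** | **∃ℝ-complete** |
| Recognizing an outcome | **NEXP-complete** | **∃ℝ-complete** |
| Connected components of the outcome space | **can be doubly exponential** | **at most singly exponential** |

Since NEXP ≠ NP, the two normal-form lower bounds exclude polynomial-time algorithms and polynomial certificates without any complexity assumption. The same games show that the linear support bound for the TMECor does not extend to other equilibrium outcomes. Finally, the question of whether the first two spaces differ, asked about a given game, is NEXP$^{\mathrm{NP}}$-complete (Theorem 7).

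The closest earlier work concerns devices that correlate all the players of a general-sum game. There, optimizing over correlated equilibria is NP-hard (von Stengel and Forges 2008). Cheval et al. (2025) proved PSPACE-hardness for the normal-form concept with many players, and NP-completeness for the other two. Those equilibrium sets are polytopes of at most exponential description, so the problems lie in EXP. Our bounds go further because the adversary randomizes independently: one of her probabilities can store an exponentially long string, which the teammates' incentive constraints can read. Anagnostides et al. (2026) study the different problem of finding one correlated equilibrium. Universality theorems for Nash equilibria are due to Datta (2003) and Vigeral and Viossat (2016), among others.

We borrow several techniques. Adding a default equilibrium goes back to Gilboa and Zemel (1989), and our clause tests resemble those of von Stengel and Forges (2008). Pardalos and Vavasis (1991) and Matsui (1996) showed that one product of variables can make linear programming NP-hard. We implement that idea with the sawtooth identity used by Yarotsky (2017). Our coloring follows Cole and Vishkin (1986).

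## Preliminaries

A game $\Gamma$ is an explicit finite tree with perfect recall and leaf set $L$. The teammates maximize a common utility $U:L\to\mathbb R$, and the adversary minimizes it. Payoffs are rational in computational statements, and $|\Gamma|$ is the encoding length.

A *plan* $p_i$ of teammate $i$ specifies an action at each of her information sets. A *device* is a distribution $\sigma$ over the joint plans of the team. The adversary uses a sequence-form realization plan $r$, independently of the device. The *outcome* of $(\sigma,r)$ is the induced distribution $\omega\in\Delta(L)$.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. The class ∃ℝ consists of the problems reducible to the existential theory of the reals. Solvability of quadratic inequalities in $[0,1]^k$ is ∃ℝ-complete (Abrahamsen, Adamaszek, and Miltzow 2018, after rescaling).

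A *succinct* 3-CNF is given by a circuit that maps the index of a clause to that clause. Its satisfiability is NEXP-complete (Papadimitriou and Yannakakis 1986). The class NEXP$^{\mathrm{NP}}$ consists of the languages defined by $\exists\forall$ quantification over exponentially long strings, followed by an exponential-time predicate. The same tableau construction therefore shows that deciding whether $\forall\alpha\,\exists\alpha'\,\Phi(\alpha,\alpha')$ is *false*, for a succinct 3-CNF $\Phi$, is NEXP$^{\mathrm{NP}}$-complete. The tableau variables are included in $\alpha'$.

## Equilibria and Outcome Spaces

We apply the three standard disclosure rules (von Stengel and Forges 2008) to the teammates.

**Definition 1 (Equilibria).** Let $r$ be a best response to $\sigma$. The pair $(\sigma,r)$ is:

- an *NF-equilibrium* if no teammate $i$ gains by deviating when she sees $p_i$ before the play;
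- an *EF-equilibrium* if no teammate gains by deviating when she sees $p_i(h)$ only on reaching information set $h$;
- an *AF-equilibrium* if, for every team information set $h$ and actions $a,a'$, there is no gain from playing $a'$ whenever $a$ is recommended at $h$, with all other recommendations obeyed.

For $X\in\{\mathrm{NF},\mathrm{EF},\mathrm{AF}\}$, the *outcome space* $O_X$ is the set of outcomes of $X$-equilibria.

Using reduced plans gives the same $O_{\mathrm{NF}}$: erasing unreachable recommendations only merges incentive constraints, and filling them with defaults reveals nothing.

**Property 1 (Inclusions and optimum).** *Every NF-equilibrium is an EF-equilibrium, and every EF-equilibrium is an AF-equilibrium. In each class, the largest utility is the TMECor value $v_{\mathrm{Cor}}=\max_\sigma\min_r U(\sigma,r)$.*

Indeed, the sets of deviations are nested. No equilibrium exceeds $v_{\mathrm{Cor}}$, since the adversary best responds. At a saddle point, even a joint deviation is unprofitable.

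**Example 1 (Both inclusions are strict).** The adversary has one action. Teammate 1 chooses *stop*, which pays 1, or *go*. After *go*, she chooses *out*, which pays 3, or *in*. After *in*, both teammates choose a bit simultaneously. The pair $(0,0)$ pays 6, the pair $(1,1)$ pays 2, and a mismatch pays 0.

Recommending *go*, *in*, and a common uniform bit is an EF-equilibrium of utility 4. No NF-equilibrium reaches $(1,1)$, because a teammate told to play (*go*, *in*, 1) prefers *out*.

Recommending *stop*, *in*, and mismatched bits is an AF-equilibrium. No EF-equilibrium plays *stop*, because (*go*, *out*) is better. Both separations survive changing every payoff by less than $1/2$.

To measure the difference, we use three decision problems.

**Definition 2 (Problems).** The input includes a game $\Gamma$.

- OUTCOME-$X$: is a given rational $\omega$ in $O_X$?
- WORST-$X$: does some $X$-equilibrium have utility at most a given rational number?
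- DIFFER: is $O_{\mathrm{NF}}\ne O_{\mathrm{EF}}$?

## Building Challenge Games

All our remaining constructions use one template, whose equilibria we can classify completely. It has the following ingredients.

- The adversary has nonempty finite sets $B$ and $B'$ of moves and a nonempty finite set of *tests*.
- Teammate $i\in\{1,2\}$ has finite sets of *types* and *challenges*.
- A challenge $c$ has a payoff $g_c(t,b,b')\in[-1,1]$, where $t$ is the other teammate's type. It is either *fast* or *slow*. Each teammate has a slow challenge *abort* with constant payoff $-1$.
- A test and a pair of types determine one question for each teammate and the pairs of answers that *pass*.

**Definition 3 (Challenge game).** Fix $M\ge2$. The adversary secretly chooses an element of $B$ or a test. Each teammate, observing nothing, then chooses an *opening*. This consists of *stay* or a challenge, together with a switch that is *on* or *off*. An opening with a slow challenge takes two moves: first *wait*, then the choice of challenge and switch. Every other opening takes one move.

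If the adversary chose $b\in B$, the first applicable rule is used.

1. If both switches are on, the payoff is $M+1$.
2. If exactly one is on, and the teammate whose switch is off challenges, the payoff is $1$.
3. If both stay, the payoff is $0$. If both challenge, it is $-1$.
4. Otherwise one teammate made a challenge $c$, and the other opened with (*stay*, *off*). The latter reports a type $t$. The adversary chooses $b'\in B'$, knowing only $b$ and that this rule applies. The payoff is $g_c(t,b,b')$.

If the adversary chose a test, the rules are as follows.

5. If both switches are on, the payoff is $M$. If exactly one is on, it is $1$.
6. If both are off and someone challenges, the payoff is $-2$.
7. Otherwise both report a type and then answer their questions. The payoff is $0$ if they pass and $-1$ if they fail.

A teammate reporting a type knows only her own opening, so she cannot distinguish rule 4 from rule 7. When answering, she knows only her opening, her type, and her question.

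The game has perfect recall, and its size is polynomial in that of the ingredients.

Call $(\sigma,r)$ *high* if both switches are always on and the adversary always tests. Call it *low* if both teammates always open with (*stay*, *off*), every joint plan in the support passes every test, and the adversary never tests. The respective utilities are $M$ and $0$.

In a low pair, the adversary's strategy is a distribution $\lambda$ on $B\times B'$. For a challenge $c$ of teammate $i$, write $G_c=g_c(t,b,b')$, where $t$ is the type in the other teammate's plan and $(b,b')\sim\lambda$ independently. Consider the conditions:

- **(NF)** $\mathbb E[G_c\mid p_i]\le0$ for each teammate $i$, each of her challenges $c$, and each $p_i$ of positive probability;
- **(EF)** $\mathbb E[G_c]\le0$ for every challenge;
- **(AF)** $\mathbb E[G_c]\le0$ for every fast challenge.

**Lemma 1 (Equilibria of a challenge game).** *Every AF-equilibrium is high or low, and every high pair is an NF-equilibrium. Every low $X$-equilibrium satisfies $(X)$. Conversely, a low pair satisfying $(X)$ is an $X$-equilibrium if all its plans choose (abort, off) after wait.*

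**Proof.** Turning a switch from off to on changes a single action, and the teammate does not move afterwards. Against $b\in B$, there are three cases.

- If the other switch is on, the payoff rises from at most 1 to $M+1$.
- If it is off and the other teammate challenges, the payoff goes from at most 1 to 1.
- If it is off and the other teammate stays, the payoff is unchanged.

Against a test, the payoff rises strictly. Hence, in an AF-equilibrium, the switches agree with probability one. Moreover, if both are off with positive probability, the adversary never tests.

If both are always on, the adversary strictly prefers tests, and the pair is high. Otherwise she plays only in $B$. Against any joint plan with equal switches, every test gives the team at most as much as every strategy starting in $B$. The inequality is strict if both switches are on, if someone challenges, or if that test fails. Since the adversary best responds, none of these events has positive probability. The pair is therefore low.

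A high pair is an NF-equilibrium because the adversary best responds and $M$ is the largest payoff available against a test.

In a low pair, every strategy of the adversary yields 0. A teammate also obtains 0 unless she challenges, in which case she obtains $G_c$. Under NF she can choose any challenge as a function of her plan. Under EF she can choose any fixed challenge, and under AF any fixed fast challenge. This proves necessity.

If the recommendation after *wait* is always (*abort*, *off*), an EF deviator learns nothing before challenging, and an AF deviation to *wait* pays $-1$. This proves sufficiency. □

The high outcomes are thus common to the three concepts, and they are exactly the optimal equilibrium outcomes. A low outcome is an injective affine function of the marginal $y\in\Delta(B)$ of $\lambda$. We write $Y_X$ for the set of these marginals over the low $X$-equilibria.

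## Prescribing the Outcome Spaces

**Theorem 2 (Universality).** *Let $S_{\mathrm{NF}}\subseteq S_{\mathrm{EF}}\subseteq S_{\mathrm{AF}}\subseteq\Delta(B)$ be compact semialgebraic sets, possibly empty. There is a challenge game, with real payoffs, in which $Y_X=S_X$ for all three $X$.*

**Proof.** A closed semialgebraic set is a finite union of sets defined by weak polynomial inequalities (Bochnak, Coste, and Roy 1998, Theorem 2.7.2). Introduce nonnegative selector variables summing to one, and multiply the inequalities of each member of the union by its selector. Then introduce variables for monomials. This expresses $S_X$ as the projection of a system $Q_X$ of inequalities $f(y,z)\le0$ of degree at most two.

Use separate auxiliary variables for the three systems and collect them in $z\in[0,1]^k$. Include all the bounds $z_j\le1$ in $Q_{\mathrm{AF}}$.

Let $B'=\{0,\dots,k\}$ and $z_j=k\Pr_\lambda[b'=j]$. Since $\lambda$ sums to one, each $f$ can be written, after positive scaling, as

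$$f=\sum_{\hat e,e\in B\times B'}F(\hat e,e)\lambda(\hat e)\lambda(e),\qquad |F|\le1.$$

A type of teammate 1 is a bit. A type of teammate 2 is a bit together with some $\hat e\in B\times B'$. The only test has trivial questions and passes when the bits agree. Teammate 2 has no challenge except *abort*. Writing $e=(b,b')$, we give teammate 1 the following challenges:

1. for each $e_0\in B\times B'$, two fast challenges paying $\pm(\mathbf 1[\hat e=e_0]-\mathbf 1[e=e_0])$;
2. for each $f$ in $Q_{\mathrm{AF}}$, a fast challenge paying $F(\hat e,e)$;
3. for each $f$ in $Q_{\mathrm{EF}}$, a slow challenge paying $F(\hat e,e)$;
4. for each $f$ in $Q_{\mathrm{NF}}$ and each guess of teammate 2's bit, a fast challenge paying $F(\hat e,e)$ if the guess is right and $-1$ otherwise.

In any low equilibrium, the first group forces $\hat e\sim\lambda$. By independence, $\mathbb E[F(\hat e,e)]=f(y,z)$. Condition (AF) now enforces $Q_{\mathrm{AF}}$, and (EF) also enforces $Q_{\mathrm{EF}}$. Under NF, teammate 1 reads the common bit from her plan. Averaging (NF) over her plans, with the correct guess, enforces $Q_{\mathrm{NF}}$. Hence $Y_X\subseteq S_X$.

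Conversely, let $y\in S_X$. Choose $z$ witnessing membership in $S_X$ and in the later sets of the chain, and choose $\lambda$ with the corresponding marginals. The device draws a common uniform bit and, independently, $\hat e\sim\lambda$.

For $X\ne\mathrm{NF}$, a challenge in the fourth group pays $-1$ with probability at least $1/2$, so its mean is nonpositive. For $X=\mathrm{NF}$, teammate 1 learns only the bit, and a correct guess yields $f(y,z)\le0$. The remaining required conditions hold by the choice of $z$ and of the law of $\hat e$. Lemma 1 applies. □

When the quadratic systems are given explicitly with rational coefficients, this construction takes polynomial time.

## Encoding Exponentially Large Systems

Condition (NF) contains constraints for every recommended plan. We now use them to enforce an exponentially large linear system.

Fix a finite set $\mathcal K$ of rational affine functions from $[0,1]^2$ to $[-1,1]$, containing $0$ and $\pm1$.

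**Definition 4 (Succinct system).** A *succinct system* has parameters $y,z\in[0,1]$, variables $\xi_1,\dots,\xi_k\in[0,1]$, and rows

$$a_{i0}(y,z)+\sum_{j=1}^k a_{ij}(y,z)\,\xi_j\le0\qquad(0\le i<m).$$

Each row involves at most three variables, and all coefficients belong to $\mathcal K$. The input consists of $k$ and $m$ in binary and a circuit mapping $i$ to row $i$. The *feasible set* $\mathcal F$ is the set of $y$ for which some $z$ and $\xi$ satisfy all the rows.

Below, $B=B'=\{0,1\}$, and we write $y=\Pr[b=1]$ and $z=\Pr[b'=1]$.

**Lemma 3 (Simulation).** *From a succinct system, one can build in polynomial time a challenge game with*

$$Y_{\mathrm{NF}}=\mathcal F,\qquad Y_{\mathrm{EF}}=Y_{\mathrm{AF}}=[0,1].$$

*Every low NF-equilibrium of this game has at least $m$ joint plans in its support.*

**Proof.** We turn the system into a bipartite graph. The device will draw an edge and give one endpoint to each teammate.

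*The graph.* Add the rows $\xi_j-1\le0$, and pad so that $m\ge4$. For each $j\in\{0,\dots,k\}$, create a cycle with vertices $(j,\ell)$, $\ell\in\mathbb Z_{4m}$. Cycle 0 represents the constant one. For each row $i$, create a vertex adjacent to $(0,2i)$, to $(0,2i+2m)$, and to $(j,2i)$ for every variable $\xi_j$ in the row.

Let $V_2$ consist of the cycle vertices with even $\ell$, and let $V_1$ contain all other vertices. This is a bipartition, and the degree is at most five. Vertices have names of a common polynomial length, and their neighbors are computable in polynomial time.

Every cycle in the graph has length at least eight. With no row vertex its length is $4m$, and with one it is $2m+2$. Otherwise, consecutive row vertices on it are at least four edges apart.

Give each edge a nonnegative *mass*, subject to the following local inequalities.

- At a cycle vertex, all incident masses are equal. This takes at most six inequalities.
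- At row vertex $i$, impose row $i$. The mass of the edge to $(j,2i)$ replaces $\xi_j$, and the mass of the edge to $(0,2i)$ multiplies $a_{i0}$.

Pad with trivial inequalities so that each vertex has six, all homogeneous and of the form "$\le0$".

In any solution, all edges touching cycle $j$ have a common mass $\mu_j$, and $\mu_j\le\mu_0$. A nonzero solution thus has $\mu_0>0$ and gives the feasible point $\xi_j=\mu_j/\mu_0$. Conversely, every feasible point gives a nonzero solution. In every solution,

$$\text{the largest mass at each vertex occurs on at least two of its edges.}\tag{1}$$

*Colors, types, and challenges.* For every $w\ne v$ within distance six of $v$, record the first position where their names differ and the bit of $v$ at that position. The set of these records is the *color* of $v$.

Distinct vertices within distance six have different colors: the record that $v$ makes for $w$ contradicts the name of $w$. A color contains a bounded number of records, so there are polynomially many possible colors.

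The *type* of a vertex $w$ consists of its color and a table. For each neighbor $v$, the table lists the color of $v$ and the six coefficients of the edge $vw$ in the inequalities at $v$. The game allows all types of this format whose listed colors are distinct. There are polynomially many.

Apart from *abort*, all challenges are fast. A challenge names a color $\kappa$ and an index $s\in\{1,\dots,6\}$. If the reported table lists $\kappa$, the challenge pays the $s$-th coefficient listed with it, evaluated at $(b,b')$. Otherwise it pays $-1$. Since coefficients are affine, their expectations are their values at $(y,z)$.

*Tests.* For each pair of types, the Cook–Levin construction gives a 3-CNF $\varphi_{t_1,t_2}(v_1,v_2,u)$. It is satisfiable in $u$ exactly when $v_1\in V_1$ and $v_2\in V_2$ are adjacent and have types $t_1$ and $t_2$. Pad these formulas to have the same variables and the same number of clauses.

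Teammate 2 is always asked for the value of one variable. Her question includes $t_1$ unless that variable is a bit of $v_2$. There are two kinds of tests.

- A *clause test* specifies a clause and one of its three positions. Teammate 1 is told $t_2$ and the clause, and assigns its variables. Teammate 2 is asked for the variable in the specified position. They pass if the clause is satisfied and they agree.
- A *name test* specifies a bit of $v_1$. Both are asked for it, and teammate 1 is not told $t_2$. They pass if they agree.

A plan of teammate $i$ determines a name $v_i$, through the answers she gives without knowing the other type. If a joint plan passes every test, teammate 2's answers satisfy $\varphi_{t_1,t_2}$ and agree with both names. The names then form an edge, and the reported types are correct.

Conversely, fix a satisfying assignment for each edge. The *honest plan* of a vertex $v$ opens with (*stay*, *off*), chooses (*abort*, *off*) after *wait*, and reports the type and name of $v$. When told the other type, it identifies the unique neighbor of that type and uses the assignment of their edge. If there is no such neighbor, it gives default answers. Honest plans of adjacent vertices pass every test.

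*From equilibria to solutions.* In a low NF-equilibrium, let the mass of an edge be the probability that the two names are its endpoints. Fix a vertex $v$ and an index $s$. Apply (NF) to the challenge naming the color of $v$ and $s$, and sum over the plans with name $v$, weighted by their probabilities. The result is the $s$-th inequality at $v$.

The masses thus form a nonzero solution, so $y\in\mathcal F$. All $4m$ edges of cycle 0 have positive mass, which proves the support bound.

*From solutions to equilibria.* Take a nonzero solution at $(y,z)$, and let the adversary use these marginals. Draw an edge proportionally to its mass and recommend the honest plans. A teammate learns exactly her vertex $v$. A challenge naming the color of $v$ has nonpositive mean, by the inequalities at $v$.

Consider any other color $\kappa$. At most one neighbor of $v$ lists it. Otherwise, two neighbors of $v$ would each have a neighbor of color $\kappa$. These two vertices are within distance four, so they coincide, producing a cycle of length four.

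The challenge therefore pays at most 1 on one edge at $v$ and $-1$ on all the others. By (1), its mean is nonpositive. Hence $y\in Y_{\mathrm{NF}}$.

*The other two concepts.* For any $y$, recommend honest plans on one of the edges $\{(0,0),(0,1)\}$ and $\{(0,4),(0,5)\}$, chosen uniformly. A teammate's two possible partners have no common neighbor, because no cycle is shorter than eight. Their neighbors are within distance six of each other, so their tables share no color. Every challenge thus pays $-1$ with probability at least $1/2$, and (EF) holds. □

It remains to read exponentially many bits from a parameter. Let $\tau(x)=\min\{2x,2-2x\}$. The *reader of length $K$ for $y$* has variables $x_0,\dots,x_K,s_0,\dots,s_K\in[0,1]$ and the constraints

$$x_0=y,\qquad s_0=(1-y)x_0,$$

$$x_j\le2x_{j-1},\qquad x_j\le2-2x_{j-1},\qquad s_j=4s_{j-1}-x_j\qquad(1\le j\le K).$$

After splitting equalities and dividing by four, this is a succinct system. The same will hold for all the rows added below, with one fixed set $\mathcal K$.

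**Lemma 4 (Reading a parameter).** *For every $y\in[0,1]$, the reader has a solution with $x_j=\tau^j(y)$. Every solution satisfies $|x_j-\tau^j(y)|\le2^{2j-K}$.*

**Proof.** Put $h(x)=x(1-x)$ and $\psi(x)=x+h(x)$. Direct calculation gives $4h(x)=\psi(\tau(x))$. Thus $x_j=\tau^j(y)$ and $s_j=h(x_j)$ form a solution.

In an arbitrary solution, let $\delta_j=s_j-h(x_j)$ and $\eta_j=\tau(x_{j-1})-x_j\ge0$. For $0\le b\le a\le1$, we have $\psi(a)-\psi(b)=(a-b)(2-a-b)\ge(a-b)^2$. Therefore

$$\delta_j=4\delta_{j-1}+\psi(\tau(x_{j-1}))-\psi(x_j)\ge4\delta_{j-1}+\eta_j^2.$$

Since $\delta_0=0$ and $\delta_K\le1$, we obtain $\eta_j\le2^{j-K}$. The map $\tau$ is 2-Lipschitz, so

$$|x_j-\tau^j(y)|\le\sum_{i=1}^j2^{j-i}\eta_i\le j\,2^{j-K}\le2^{2j-K}.\qquad\square$$

Say that $y$ *encodes* $\alpha\in\{0,1\}^q$ if $|\tau^{4j}(y)-\alpha_j|\le1/16$ for $j=1,\dots,q$. Every string is encoded by some $y$, because $\tau^4$ maps each of $[0,1/16]$ and $[15/16,1]$ onto $[0,1]$.

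Take $K=8q+9$, so that the error in Lemma 4 is at most $2^{-7}$ up to index $4q+1$. A *strict reader* has the additional rows $x_{4j+1}\le1/8$ for $j=1,\dots,q$. It has two properties.

- **(S1)** If $y$ encodes a string, the solution $x_j=\tau^j(y)$ satisfies the additional rows.
- **(S2)** In any solution, $x_{4j}$ and $\tau^{4j}(y)$ are within $1/8$ of the same bit.

The first is immediate. For the second, $\tau^{4j+1}(y)\le1/8+2^{-7}$, so $\tau^{4j}(y)$ is within $1/16+2^{-8}$ of a bit. Adding the error $2^{-7}$ keeps the distance below $1/8$.

## Comparing the Outcome Spaces

We prove the lower bounds here. The upper bounds use standard real algebraic geometry and are proved in the Appendix.

**Theorem 5 (Number of components).** *For every $n$, there is a two-teammate game of size $\mathrm{poly}(n)$ in which $O_{\mathrm{NF}}$ has at least $2^{2^n}$ connected components. Every non-optimal NF-equilibrium of this game uses at least $2^n$ joint plans. In every game $\Gamma$, the spaces $O_{\mathrm{EF}}$ and $O_{\mathrm{AF}}$ have at most $2^{\mathrm{poly}(|\Gamma|)}$ components.*

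**Proof of the lower bounds.** Apply Lemma 3 to a strict reader for $y$ with $q=2^n$. By (S2) and continuity, the string of bits nearest to $\tau^4(y),\dots,\tau^{4q}(y)$ is constant on each component of $\mathcal F$. By (S1), all $2^q$ strings occur. The low outcomes form an affine copy of $\mathcal F$, and their utility separates them from the high outcomes. The support bound is part of Lemma 3. □

**Theorem 6 (Outcomes and worst equilibria).** *OUTCOME-NF and WORST-NF are NEXP-complete. For $X\in\{\mathrm{EF},\mathrm{AF}\}$, OUTCOME-$X$ and WORST-$X$ are ∃ℝ-complete. Hardness holds with two teammates. For OUTCOME, it holds when $\omega$ is concentrated on one leaf. For WORST and any fixed $\varepsilon\in(0,1/2)$, it holds with payoffs in $[0,1]$ and the promise that the worst equilibrium utility is at most $\varepsilon$ or at least $1-\varepsilon$.*

**Theorem 7 (Equality of the spaces).** *DIFFER is NEXP$^{\mathrm{NP}}$-complete. Hardness holds with two teammates.*

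**Proof of hardness in Theorems 6 and 7.** Let $\Phi(\alpha,\alpha')$ be a succinct 3-CNF with $\alpha,\alpha'\in\{0,1\}^q$. Take a reader for $y$, with variables $x_j$, and a strict reader for $z$, with variables $x'_j$.

Give the literals $\alpha_j$ and $\neg\alpha_j$ the values $x_{4j}$ and $1-x_{4j}$. Treat the literals of $\alpha'$ in the same way using $x'$. For each clause, require that its literal values sum to at least $1/2$. The resulting succinct system has two properties.

**(a)** *Let $\alpha_j$ be a bit nearest to $\tau^{4j}(y)$ for each $j$. If $\Phi(\alpha,\alpha')$ holds for some $\alpha'$, then $y\in\mathcal F$.* Choose $z$ encoding $\alpha'$ and use the exact solutions of both readers. Every true literal has value at least $1/2$, and all values are nonnegative.

**(b)** *If $y\in\mathcal F$ encodes $\alpha$, then $\Phi(\alpha,\alpha')$ holds for some $\alpha'$.* Take a solution and let $\alpha'$ be the string given by (S2). Every false literal has value at most $1/8$. A false clause would have sum at most $3/8$, violating its row.

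By (a) and (b), $\mathcal F=[0,1]$ if and only if $\forall\alpha\,\exists\alpha'\,\Phi(\alpha,\alpha')$. In the game of Lemma 3, the high outcomes coincide and $Y_{\mathrm{EF}}=[0,1]$. Thus $O_{\mathrm{NF}}\ne O_{\mathrm{EF}}$ exactly when this sentence is false. This proves hardness in Theorem 7.

Now suppose that $\Phi$ does not mention $\alpha$. The argument for (b) then applies to every $y$. Hence $\mathcal F=[0,1]$ if $\Phi$ is satisfiable, and $\mathcal F=\emptyset$ otherwise. The low outcome with $y=0$ is concentrated on one leaf, and it belongs to $O_{\mathrm{NF}}$ exactly in the first case. The worst utility is 0 in the first case and $M$ in the second. Both NF problems are therefore NEXP-hard.

For EF and AF, take a system of quadratic inequalities in $z\in[0,1]^k$. Use the construction of Theorem 2 with $|B|=1$ and a copy of this system for each $X$. The unique low outcome is concentrated on one leaf, and it is an equilibrium outcome exactly when the system is solvable. This proves ∃ℝ-hardness.

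Finally, all payoffs lie in $[-2,M+1]$. After normalization to $[0,1]$, the low and high utilities are $2/(M+3)$ and $(M+2)/(M+3)$. Taking $M\ge2/\varepsilon$ gives the promised gap. □

## Conclusions

The three forms of preplay correlation have the same optimum in adversarial team games, but their outcome spaces can be very different. Revealing whole plans can produce doubly exponentially many components and makes recognizing an outcome NEXP-complete. The small support and short certificate of the TMECor therefore do not extend to the other equilibria of the same kind.

Our results concern exact equilibria. Apart from Example 1, the constructions use payoff ties and weakly dominated actions, so they do not settle the corresponding questions for approximate equilibria, generic payoffs, or refinements. They also leave open the complexity of finding an arbitrary exact equilibrium of each kind.

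## Appendix: Proofs of the Upper Bounds

The bounds hold for any number of teammates. Below, "polynomial" means $\mathrm{poly}(|\Gamma|)$ and "exponential" means $2^{\mathrm{poly}(|\Gamma|)}$.

We use three facts about $s$ polynomials of degree at most $d\ge2$ in $k$ variables (Basu, Pollack, and Roy 2006, Chapters 7, 13, and 14). In the last two, the coefficients are integers of at most $\ell$ bits.

- **(R1)** A set defined by sign conditions on these polynomials has at most $(sd)^{O(k)}$ connected components.
- **(R2)** A block of existential quantifiers over a conjunction of such conditions can be eliminated in time $(sd)^{O(k^2)}\mathrm{poly}(\ell)$.
- **(R3)** Every realizable sign pattern has a sample point with an algebraic description of length $\ell d^{O(k)}$, independent of $s$. Signs at this point can be evaluated in time polynomial in that length and the dense size of the polynomial. The description may use infinitesimals. By the transfer principle, its sign pattern is also realized over $\mathbb R$.

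**Extensive-form and agent-form equilibria.** To describe $O_{\mathrm{EF}}$, it suffices to impose the *trigger* constraints. These say that no teammate gains by obeying until action $a$ is recommended at information set $h$, and then following a fixed continuation plan (von Stengel and Forges 2008; Celli et al. 2020). Recommendations at information sets excluded by a teammate's own plan are replaced by defaults, which does not change the outcome.

The trigger constraints depend on $\sigma$ through polynomially many linear statistics. For each teammate, each of her sequences, and each leaf, take the probability that her plan contains the sequence while the other teammates' plans allow the leaf. The AF constraints also depend on polynomially many statistics. For each $(h,a,a')$ and leaf, take the probability that $a$ is recommended at $h$ and that the joint plan, with $a$ replaced by $a'$, allows the leaf.

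In both cases, add the probability that the joint plan allows each leaf. By Carathéodory's theorem, a device of polynomial support has the same statistics as $\sigma$. Together with $r$, it satisfies the same constraints and produces the same outcome.

There are exponentially many such supports. For each one, the admissible weights and realization plans are described by exponentially many quadratic inequalities in polynomially many variables. By (R1), they form exponentially many components. The outcome map is continuous, which completes Theorem 5.

Given the support, the weights, and $r$, all constraints can be checked with polynomially many real arithmetic operations and comparisons. The adversary's best response and the best continuation after each trigger are found by backward induction. Problems with such a verifier belong to ∃ℝ (Erickson, van der Hoog, and Miltzow 2020). This proves the EF and AF upper bounds in Theorem 6.

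**Normal-form equilibria.** Let $D$ be the number of joint plans. Fix $r$ and $\omega$. The devices $\sigma$ for which $(\sigma,r)$ is an NF-equilibrium with outcome $\omega$ form a polytope in $\mathbb R^D$. It has exponentially many constraints, whose coefficients are affine in $(r,\omega)$. If it is nonempty, it has a vertex determined by some set $\beta$ of $D$ linearly independent tight constraints.

Given $\beta$, Cramer's rule expresses this candidate vertex as a rational function of $(r,\omega)$. The determinants have polynomially many variables and exponential degree and coefficient length. They can therefore be computed by interpolation in exponential time.

Require that $r$ be a realization plan, that the denominator be nonzero, and that the candidate satisfy every constraint. Eliminating $r$ by (R2) gives, in exponential time, a quantifier-free formula $\Psi_\beta$ such that

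$$\omega\in O_{\mathrm{NF}}\iff\Psi_\beta(\omega)\text{ holds for some }\beta.$$

Each $\beta$ has exponential length. For OUTCOME-NF, guess $\beta$ and evaluate $\Psi_\beta(\omega)$. For WORST-NF, guess $\beta$, add the utility threshold, and eliminate both $r$ and $\omega$. Both problems are in NEXP, which completes Theorem 6.

**Equality of the spaces.** The same construction, applied to the trigger constraints, gives formulas describing $O_{\mathrm{EF}}$. Consider all the polynomials occurring in both families of formulas. They have polynomially many variables and exponential degree and coefficient length, and their signs determine membership in both spaces.

By (R3), if $O_{\mathrm{EF}}\setminus O_{\mathrm{NF}}$ is nonempty, it has a sample point of exponential description length. Guess this point. Its membership in either space is an NP query of exponential length, whose witness is $\beta$. Accept if it belongs to $O_{\mathrm{EF}}$ and not to $O_{\mathrm{NF}}$. Hence DIFFER is in NEXP$^{\mathrm{NP}}$, which completes Theorem 7. □
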